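# Connectedness of Noisy Constraint Graphs from a Single Cut Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund, Pelleg and Richter showed that a little noise can make randomly sampled must-link constraints join an entire data set into one component. Their theorem concerns $n$ points in $k$ equal clusters, an error rate of $\Theta(\ln k/k)$, and $\Omega(kn\ln n)$ sampled pairs. We prove it with one expectation and one union bound, using no concentration inequality and no theorem about random graphs. The proof also gives an explicit failure probability, allows arbitrary cluster sizes, and saves a factor of order $\ln k$ in the number of samples.

## 1 Introduction

A constrained clustering algorithm receives, along with its data, advice about pairs of points. A *must-link* (ML) constraint says that two points belong together, and a *cannot-link* (CL) constraint says that they do not. It is customary to close the ML constraints under transitivity. If they form a connected graph, this step puts every point in the same cluster.

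Erroneous constraints have been studied from several directions. Nelson and Cohen [1] found that strict enforcement performs poorly even when few constraints are wrong. Mazumdar and Saha [2] gave algorithms for recovering clusters from noisy pairwise queries, and Gui and Shen [3] measured how far one wrong answer spreads through transitivity. Our subject is the work of Freund, Pelleg and Richter [4], who asked when noise makes the sampled ML graph connected. Their main result, Theorem 2.3, is the last of three connectedness theorems in that paper.

The proof in [4], which is the only earlier one we know, works cluster by cluster. It links the clusters to one another using a preceding theorem, which rests on the connectivity threshold of $G(n,p)$. It then connects each cluster internally through four lemmas. These bound the number of edges lost to noise, apply Chernoff's bound to the samples, control repeated samples, and invoke the connectivity threshold of $G(n,m)$.

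Two observations make all of these steps unnecessary. First, the clusters can be ignored, because after the noise *every* pair is ML with probability at least the error rate. Second, once the noise is fixed, the probability that the samples miss all ML pairs across a cut has an exact formula, which already accounts for repeated samples. It remains only to average this formula over the noise and sum over cuts.

**Paper organization.** Section 2 describes the model, proves the theorem, and obtains the other two connectedness theorems of [4] as by-products. Section 3 concludes.

## 2 Noisy edges

We use the *noisy edges* model of [4]. There are $n\ge2$ nodes, divided into $k$ clusters, and $N=\binom n2$ pairs of nodes. In the ground truth a pair is ML if it lies inside a cluster, and CL otherwise. Two random steps follow.

1. Each pair has its type reversed with probability $\epsilon\le1/2$, independently of the other pairs. This happens only once. The pairs that are now ML form the *distorted ML graph*.
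2. Then $l$ pairs are sampled uniformly, independently of each other and of the noise, so repetitions are possible. The *observed graph* has all $n$ nodes, and its edges are the sampled pairs that belong to the distorted ML graph.

After the first step a pair is ML with probability $\epsilon$ or $1-\epsilon$. Thus *the pairs are ML independently, each with probability at least $\epsilon$*. We use nothing else about the noise.

### 2.1 A word on cuts

Call a set of nodes *cut off* if no edge of the observed graph joins it to its complement. If the observed graph is disconnected, then its smallest component is a cut-off set of size between $1$ and $n/2$.

Taking a union bound over such sets is the textbook way of showing that $G(n,p)$ is connected (see, e.g., the notes [5]). It has also been applied to graphs with locally dependent edges [6]. Here the edges are dependent because the pairs compete for $l$ samples. That such competition does no harm is familiar from the theory of negative dependence for balls and bins [7]. We need no result from these sources, since the required estimate can be computed directly.

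### 2.2 The effect on the observed graph

Theorem 2.3 of [4] asserts that the observed graph is connected with high probability when the clusters have equal sizes, $\epsilon=\Theta(\ln k/k)$, $l=\Omega(kn\ln n)$, $n\gg k^2$, and $n$ and $k$ are sufficiently large. Part 2 below contains this assertion, whatever the implied constants.

**Theorem 2.1.** *Let the cluster sizes be arbitrary, and put $m=\min\{l,N\}$.*

1. *The observed graph is disconnected with probability at most $2n\,e^{-\epsilon m/(2n)}$.*
2. *Fix any $a,b>0$, and suppose that $\epsilon\ge a\ln k/k$, $l\ge bkn\ln n$ and $n\ge k^2$. For all sufficiently large $n$ and $k$, the observed graph is connected with probability at least $1-2/n$.*

*Proof.* Put $t=m/N$, so that $2m/n^2\le t\le1$. Fix a set $S$ of $s\le n/2$ nodes, and let $X$ count the edges of the distorted ML graph that leave $S$. If $S$ is cut off, then the first $m$ samples all miss these edges. Given the noise, they do so with probability exactly
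$$(1-X/N)^m\le e^{-tX}.$$

Now $X$ is a sum of $s(n-s)\ge sn/2$ independent indicators, each equal to $1$ with probability at least $\epsilon$. Since $1-e^{-t}\ge t/2$ for $0\le t\le1$, each such indicator $I$ satisfies
$$E[e^{-tI}]\le1-\epsilon(1-e^{-t})\le e^{-\epsilon t/2}.$$
Averaging over the noise therefore gives
$$\Pr(S\text{ is cut off})\le E[e^{-tX}]\le e^{-\epsilon tsn/4}\le e^{-\epsilon ms/(2n)}.\tag{2.1}$$

There are at most $n^s$ sets of size $s$. Writing $q=ne^{-\epsilon m/(2n)}$, we see that the observed graph is disconnected with probability at most $\sum_{s\ge1}q^s$. If $q\le1/2$ this sum is at most $2q$, and otherwise the bound $2q$ is trivial. This proves Part 1.

For Part 2, note that $k\le\sqrt n$ implies $bkn\ln n\le N$ once $n$ is large in terms of $b$. Then $m\ge bkn\ln n$, so
$$\frac{\epsilon m}{2n}\ge\frac{ab}{2}\ln k\,\ln n\ge2\ln n$$
whenever $ab\ln k\ge4$. Part 1 now bounds the failure probability by $2/n$. ∎

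More generally, Part 1 gives failure probability at most $2/n$ whenever $\epsilon m\ge4n\ln n$. In the setting of Part 2, this shows that $(4/a)\,kn\ln n/\ln k$ samples already suffice. The bound can also be evaluated at finite sizes. For example, with $n=10^5$, $\epsilon=0.01$ and $l=5\cdot10^8$, it is below $3\cdot10^{-6}$ for every ground truth.

A rough count explains why we can afford to ignore the clusters. When they have equal sizes, a node has about $n/k$ correct ML neighbors in the distorted graph and about $\epsilon n=\Theta((n/k)\ln k)$ false ones. The four lemmas of [4] thus concern only a small minority of the ML edges.

### 2.3 The effect on the distorted graph and on the clusters

The same calculation yields Theorems 2.1 and 2.2 of [4], neither of which was used above. The second concerns the *observed cluster graph*, which results from contracting each true cluster in the observed graph to one node.

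**Theorem 2.2.**

1. *If $\epsilon\ge8\ln n/(n-1)$, then the distorted ML graph is connected with probability at least $1-2/n$.*
2. *If the clusters have equal sizes, then the observed cluster graph is disconnected with probability at most $2k\,e^{-\epsilon m/(2k)}$, where $m=\min\{l,N\}$.*

*Proof.* The distorted ML graph contains the observed graph, so Part 1 follows from Theorem 2.1 with $l=N$.

If the observed cluster graph is disconnected, then some union of $j$ clusters is cut off, with $1\le j\le k/2$. There are at most $k^j$ such unions, each of size $s=jn/k$. By (2.1), the probability is at most $\sum_{j\ge1}(ke^{-\epsilon m/(2k)})^j$, and we conclude as before. ∎

For $k\ge2$, $\epsilon\ge a\ln k/k$, $l\ge bn$ and large $n$, the bound in Part 2 is at most $2k^{1-abn/(2k^2)}$. This tends to $0$ when $n/k^2\to\infty$, which is the regime of the corresponding proof in [4].

## 3 Conclusion

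All three connectedness theorems of Freund, Pelleg and Richter follow from the single estimate (2.1). Its proof requires only that the pairs be ML independently, with a common lower bound on their probabilities. It therefore applies unchanged when error rates vary from pair to pair, with $\epsilon$ standing for that lower bound. We have not optimized the constants, and we have not treated correlated errors or adaptive sampling.
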